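# Limits of Maximum Entropy Reasoning Under Common Knowledge for Modal Logics K45, KD45, and S5

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Modal Markov logic assigns probabilities to formulas by counting non-equivalent epistemic situations. With several agents, the count is made finite by bounding the depth $d$ of the formulas that may distinguish two situations. We ask whether the probabilities become independent of this horizon as $d$ grows, when a formula $\Gamma$ is assumed to be common knowledge. They need not, but periodic oscillation is the only obstruction. For *K45*, *KD45*, and *S5*, any number of agents, and any $\Gamma$ that can be common knowledge, there is a $q$ such that the probability of every formula converges along each residue class of $d$ modulo $q$. This holds whether the weights are fixed or are learned again at each horizon. For propositional $\Gamma$ one can take $q=1$. For $\Gamma$ of depth one the period is at most doubly exponential, and it can be doubly exponential, because conditional probabilities can simulate cellular automata. For formulas of depth at most one and fixed weights that are infinite or logarithms of rationals, deciding whether the limit exists, or has a given rational value, is EXPSPACE-complete in all three logics, already for two agents.

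## 1. INTRODUCTION

Reasoning under the principle of maximum entropy starts with the choice of a finite state space. In the modal Markov logic of Papai, Kautz and Stefankovic [15], the states are the non-equivalent epistemic situations of a single agent. For two or more agents there are infinitely many such situations. The direct remedy is to identify the situations that agree on all formulas of depth at most $d$. The number of states can then grow like a tower of exponentials, and Papai and Kautz [14] replace counting by a coarser state space because of the size of the numbers. There is also a more basic difficulty. Nothing in a knowledge base tells us which horizon $d$ to use, so one would like the answers to stop depending on it once it is large.

We study this question in the usual setting of multi-agent reasoning, where some background assumption, such as who observes what, is common knowledge. The answer turns out to depend on that assumption. If it is propositional, all probabilities converge. If it merely says that one of two agents knows whether $p$, a simple conditional probability tends to 1 along even horizons and to 0 along odd ones. Our main contributions are to prove that the probabilities are always asymptotically periodic, and to show that this behavior can be as complicated as a computation in exponential space. In particular, for depth one formulas with fixed weights (infinite, or logarithms of rationals), inference in the limit is EXPSPACE-complete. For comparison, satisfiability with common knowledge in multi-agent *KD45* and *S5* is EXPTIME-complete [9].

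## 2. BACKGROUND

### 2.1 Modal Logics for Several Agents

We fix agents $1,\ldots,n$ with modal operators $B_1,\ldots,B_n$, and a finite set $\Omega$ of propositions with set of truth assignments $\mathcal X$. The depth of a formula is the maximal nesting of its modal operators. A Kripke structure has a set of states, a truth assignment $\pi(s)$ for each state $s$, and a set $\mathcal K_i(s)$ of states that agent $i$ considers possible at $s$. In *K45* the relations are transitive and Euclidean, that is,

$$s'\in\mathcal K_i(s)\ \text{ implies }\ \mathcal K_i(s')=\mathcal K_i(s). \tag{1}$$

In *KD45* we also have $\mathcal K_i(s)\ne\emptyset$, and in *S5* we have $s\in\mathcal K_i(s)$. An epistemic situation is a structure with a distinguished state.

A *$\Gamma$-structure* is a structure in which the formula $\Gamma$ holds at every state. Up to unreachable states, the situations in $\Gamma$-structures are those where $\Gamma$ is true and is common knowledge (common belief, in *K45* and *KD45*) [3]. We always assume that a $\Gamma$-structure exists.

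### 2.2 Situations of Bounded Depth

The *type* $t_d(s)$ of a state and the *views* $v^i_d(s)$ of the agents are defined by $v_0^i(s)=*$ and

$$t_d(s)=(\pi(s),v_d^1(s),\ldots,v_d^n(s)),\qquad v^i_{d+1}(s)=\{t_d(s')^{-i}: s'\in\mathcal K_i(s)\}.$$

Here $\tau^{-i}$ is $\tau$ with the view of agent $i$ deleted. We write $r\oplus c$ for the type obtained by inserting the view $c$ in the missing place of $r$. Views of depth one are identified with subsets of $\mathcal X$.

*Truncation*, denoted by a bar, lowers the depth by one. It fixes truth assignments, sends views of depth one to $*$, and acts elementwise on deeper views. Thus $\overline{t_{d+1}(s)}=t_d(s)$. By (1), the view deleted from the members of $v^i_{d+1}(s)$ is always $v^i_d(s)$, so the deletion loses nothing. As usual [3, 4], two situations agree on all formulas of depth at most $d$ if and only if they have the same type of depth $d$.

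## 3. DEFINING THE MAXIMUM ENTROPY DISTRIBUTION

The state space at horizon $d$ is the finite set $\Sigma_d$ of types of depth $d$ that occur in $\Gamma$-structures. We take $d$ to be at least the depth of all formulas under discussion. We write $N_d(F)$ for the number of members of $\Sigma_d$ that satisfy $F$. For a type or truth assignment $\tau$, we write $N_d(\tau)$ for the number that reduce to $\tau$ under repeated truncation.

A knowledge base can be given in two ways.

(i) A *weighted* knowledge base $\{(w_j,F_j)\}$ defines

$$\Pr\nolimits_d(\tau)=\frac1{Z_d}\exp\Big(\sum_{j:\,\tau\models F_j}w_j\Big),\qquad \tau\in\Sigma_d .$$

Formulas of weight $\infty$ are left out of the sum, and the types that violate them get probability 0.

(ii) A knowledge base of *constraints* prescribes the probabilities of finitely many formulas. Then $\Pr_d$ is the distribution of maximum entropy on $\Sigma_d$ with these probabilities. This corresponds to learning the weights again at each horizon.

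Knowledge bases are finite, and we assume that they are consistent, so that $\Pr_d$ exists. We write $\Pr_d(F\mid E)=N_d(F\wedge E)/N_d(E)$. This is the probability of $F$ under the weighted knowledge base $\{(\infty,E)\}$, and also under the single constraint $\Pr(E)=1$.

## 4. COUNTING

In this section we express the counts at all horizons by one finite recurrence. Let $m$ be the depth of $\Gamma$, or 1 if $\Gamma$ is propositional. For $d\ge m$ and $\tau=(a,c_1,\ldots,c_n)\in\Sigma_d$, let

$$U_i(c_i)=\{r: r\oplus c_i\in\Sigma_d\}.$$

Let $\mathrm{Ext}(\tau,i)$ consist of the sets $c'\subseteq U_i(c_i)$ with $\overline{c'}=c_i$. In *S5* we also require $\tau^{-i}\in c'$.

LEMMA 1. *The members of $\Sigma_{d+1}$ that truncate to $\tau$ are exactly the tuples $(a,c_1',\ldots,c_n')$ with $c_i'\in\mathrm{Ext}(\tau,i)$ for every $i$.*

PROOF. The conditions are necessary by (1) and, in *S5*, reflexivity. For the converse, for each $i$ and each $r\in c_i'$ take a $\Gamma$-structure with a state $s_{i,r}$ of type $r\oplus c_i$. To the disjoint union of these structures add a state $s$ with assignment $a$, and for each $s_{i,r}$ a copy $s'_{i,r}$ with the same assignment.

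Let $C_i=\{s'_{i,r}:r\in c_i'\}$, together with $s$ in the case of *S5*. At $s$ and at the members of $C_i$, agent $i$ considers exactly $C_i$ possible. For $j\neq i$, the copy $s'_{i,r}$ gets the $j$-successors of $s_{i,r}$; in *S5* it joins the $j$-class of $s_{i,r}$. The result is a structure of the logic in question.

By induction on $k\le d$, the old states keep their types of depth $k$, each copy has the same type of depth $k$ as its original, and $t_k(s)$ is $\tau$ truncated to depth $k$. Indeed, adding a copy to a class that contains its original does not change the next view. Moreover, the next view generated by $C_i$ is a truncation of $c_i'$, and hence of $c_i$. In *S5* this uses $\tau^{-i}\in c_i'$.

All states therefore have types in $\Sigma_d$, so they satisfy $\Gamma$. Finally, $v^i_{d+1}(s)=c_i'$. $\square$

For a finite set $c$ and a function $\nu$ with positive integer values, define

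$$\mathrm{cov}(c,\rho;\nu)=\begin{cases}\prod_{r\in c}(2^{\nu(r)}-1)&\text{in K45 and KD45},\\[2pt] 2^{\nu(\rho)-1}\prod_{r\in c\setminus\{\rho\}}(2^{\nu(r)}-1)&\text{in S5, where }\rho\in c.\end{cases}$$

Think of each $r\in c$ as a box with $\nu(r)$ objects. Then $\mathrm{cov}$ counts the sets of objects that meet every box and, in *S5*, contain a prescribed object of the box $\rho$.

For $\tau=(a,c_1,\ldots,c_n)\in\Sigma_d$ with $d\ge m$, define positive integers by $W_0(\tau,i)=1$, $\;y_h(\tau,i)=\prod_{j\ne i}W_h(\tau,j)$, and

$$W_{h+1}(\tau,i)=\sum_{c'\in\mathrm{Ext}(\tau,i)}\mathrm{cov}\big(c',\tau^{-i};\,r\mapsto y_h(r\oplus c_i,i)\big). \tag{2}$$

Merging the boxes that have the same truncation turns (2) into

$$W_{h+1}(\tau,i)=\mathrm{cov}(c_i,\overline{\tau^{-i}};\nu_h),\qquad \nu_h(r)=\sum_{r'\in U_i(c_i),\ \overline{r'}=r}y_h(r'\oplus c_i,i). \tag{3}$$

LEMMA 2. *Let $d\ge m$, $h\ge0$, and $\tau=(a,c_1,\ldots,c_n)\in\Sigma_d$.*

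*(a) If $\tau'=(a,c_1',\ldots,c_n')\in\Sigma_{d+1}$ truncates to $\tau$, then $W_h(\tau',i)=\mathrm{cov}\big(c_i',\tau^{-i};\,r\mapsto y_h(r\oplus c_i,i)\big)$.*

*(b) $N_{d+h}(\tau)=\prod_iW_h(\tau,i)$.*

PROOF. We use induction on $h$, for all $d$ and $\tau$ at once. For $h=0$ all the quantities are 1. Assume (a) and (b) for $h$. Then $W_h(\tau',i)$ depends only on $\tau$ and $c_i'$, and by (2),

$$\sum_{c_i'\in\mathrm{Ext}(\tau,i)}W_h(\tau',i)=W_{h+1}(\tau,i). \tag{4}$$

By Lemma 1 and (4), $N_{d+h+1}(\tau)=\sum_{\tau'}\prod_iW_h(\tau',i)=\prod_iW_{h+1}(\tau,i)$. This is (b) for $h+1$.

By (3), $W_{h+1}(\tau',i)=\mathrm{cov}(c_i',\tau^{-i};\nu)$, where $\nu(r)$ is the sum of $y_h(\sigma,i)$ over the $\sigma\in\Sigma_{d+1}$ that have $i$-th view $c_i'$ and truncate to $r\oplus c_i$. For $r\in c'_i$ we have $c_i'\in\mathrm{Ext}(r\oplus c_i,i)$. So by Lemma 1 the other views of $\sigma$ range independently over the sets $\mathrm{Ext}(r\oplus c_i,j)$. Applying (4) to each $j\ne i$ gives $\nu(r)=y_{h+1}(r\oplus c_i,i)$. This is (a) for $h+1$. $\square$

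COROLLARY 1. *Let $n=2$ and $m=1$. Suppose that $\Sigma_1$ consists of the triples $(a,S_1,S_2)$ with $a$ in a set $A$ and each $S_i$ in a non-empty family $\mathcal S_i(a)$. Let $z_0(a,i)=1$ and*

$$z_{d+1}(a,i)=\sum_{S\in\mathcal S_i(a)}\mathrm{cov}\big(S,a;z_d(\cdot,3-i)\big). \tag{5}$$

*Then $W_h((a,S_1,S_2),i)=\mathrm{cov}(S_i,a;z_h(\cdot,3-i))$ and $N_d(a)=z_d(a,1)\,z_d(a,2)$.*

PROOF. If $S\in\mathcal S_i(a)$ and $b\in S$, then $S\in\mathcal S_i(b)$ by (1). Hence, by induction on $h$, the function in (3) is $\nu_h(b)=z_{h+1}(b,3-i)$. The count follows from Lemma 2(b). $\square$

EXAMPLE 1. Take *S5* with two agents and $\Omega=\{p\}$. Let $\Gamma=B_2p\vee B_2\neg p$, so it is common knowledge that agent 2 knows whether $p$. The query $F=B_1p\vee B_1\neg p$ says that agent 1 knows whether $p$. The evidence $E=F\vee B_2\neg F$ says that if agent 1 is ignorant, then agent 2 knows it.

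Here $\mathcal S_1(a)=\{\{a\},\mathcal X\}$ and $\mathcal S_2(a)=\{\{a\}\}$. The numbers $\alpha_d=z_d(a,1)$ and $\beta_d=z_d(a,2)$ satisfy

$$\alpha_{d+1}=2^{2\beta_d-1},\qquad\beta_{d+1}=2^{\alpha_d-1}.$$

So $\beta_0,\beta_1,\ldots$ is $1,1,2,2,128,128,\ldots$, with $\beta_{2j}=\beta_{2j+1}$. Put $\kappa_d=2^{\beta_{d-1}-1}$, which is the term of $\alpha_d$ that comes from $S=\{a\}$. For $d\ge2$, Lemma 2 gives

$$N_d(F)=2\kappa_d\beta_d,\qquad N_d(B_2\neg F)=2(\alpha_d-\kappa_d)\,2^{\alpha_{d-1}-\kappa_{d-1}-1}.$$

These two formulas exclude each other, so the odds of $F$ given $E$ are $2^{\kappa_{d-1}-\beta_{d-1}}/(1-2^{-\beta_{d-1}})$. With $b=\beta_{d-2}$, the exponent $\kappa_{d-1}-\beta_{d-1}$ is $2^{b-1}-b$ for even $d$, and $2^{b-1}-2^{2^{2b-1}-1}$ for odd $d$. Hence $\Pr_d(F\mid E)$ tends to 1 along even horizons and to 0 along odd ones. The odds are already below $2^{-125}$ at $d=5$ and above $2^{2^{126}}$ at $d=6$.

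## 5. INFINITE HORIZONS

We now show that periodic oscillation is the only way in which convergence can fail. The formulas in this section may have any depth.

THEOREM 1. *Fix one of K45, KD45, and S5, the number of agents, $\Omega$, and $\Gamma$. There is a $q\ge1$ such that, for every consistent knowledge base of either kind and every formula $F$, $\Pr_d(F)$ converges as $d\to\infty$ within each residue class modulo $q$. If $\Gamma$ is propositional, this holds with $q=1$.*

The proof needs a definition and two lemmas about sums of powers of two. For a vector $x$, the vector $2^x$ is formed coordinatewise.

DEFINITION 1. *A real sequence is settled if it is eventually constant, tends to $+\infty$, or tends to $-\infty$. A sequence of vectors is tame if every fixed real linear combination of its coordinates is settled.*

LEMMA 3. *Let $x_h\in\mathbb N^D$ with $x_h(1)=0$, and suppose that every difference $x_h(k)-x_h(l)$ is settled. Then $2^{x_h}$ is tame. Moreover, for every real vector $f$, the sequence $f\cdot2^{x_h}$ is eventually zero or is asymptotic to $\gamma2^{x_h(k)}$ for some $k$ and some $\gamma\neq0$.*

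PROOF. Group together the coordinates whose differences are eventually constant. The groups are linearly ordered, the gaps between them tend to infinity, and the lowest group contains coordinate 1. Each group eventually contributes a constant multiple of $2^{x_h(k)}$ to $f\cdot 2^{x_h}$, where $k$ is any of its members. The highest group with a non-zero multiple, if there is one, dominates. If it is the lowest group, the sum is eventually constant. Otherwise the sum tends to $+\infty$ or $-\infty$. $\square$

LEMMA 4. *Let $M$ be an integer $D\times D$ matrix, and let $x_h\in\mathbb N^D$ satisfy*

$$x_{h+1}=M\,2^{x_h},\qquad x_h(1)=0. \tag{6}$$

*Then there is a $q$ such that every difference $x_h(k)-x_h(l)$ is settled on each residue class of $h$ modulo $q$.*

PROOF. Write $M_k$ for the rows. We may take $M_1=0$. Choose an integer $K\ge2$ with $\|M_k-M_l\|_1\le2^K$ for all $k,l$.

Sort the coordinates of a vector $x=x_h$ by value, and cut the list into *clusters* wherever consecutive values differ by more than $K$. Let $\min C$ be the least value in the cluster $C$. For the bottom cluster it is 0. The *pattern* of $x$ consists of the ordered partition into clusters and the offsets $x(k)-\min C$ for $k\in C$. There are at most $(D(DK+1))^D$ patterns.

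For an integer vector $f$ with $\|f\|_1\le2^K$, write

$$f\cdot2^x=\sum_Cf_C\,2^{\min C},\qquad f_C=\sum_{k\in C}f(k)\,2^{x(k)-\min C}. \tag{7}$$

The integers $f_C$ depend only on the pattern. The *leading cluster* of $f$ is the highest $C$ with $f_C\ne0$. The clusters below it contribute at most $2^K2^{\min C-K-1}$ in absolute value. Therefore $f\cdot2^x$ has the sign of $f_C$, and

$$2^{\min C-1}\le|f\cdot2^x|\le(|f_C|+1)\,2^{\min C}. \tag{8}$$

Apply this to $f=M_k-M_l$. If there is no leading cluster, or it is the bottom one, the pattern of $x_h$ determines $x_{h+1}(k)-x_{h+1}(l)$ exactly. Otherwise it determines the sign of this difference, and the absolute value is at least $2^K>K$. Hence the pattern of $x_h$ determines the pattern of $x_{h+1}$. From some $h_0$ on, the patterns run through a cycle. Let $q$ be its length.

Form a finite directed graph on the pairs $(k,\Pi)$, where $k$ is a coordinate and $\Pi$ is a pattern on this cycle. Let $\Pi^+$ be the successor of $\Pi$. Draw an arc from $(k,\Pi^+)$ to $(l,\Pi)$ when $l$ has offset 0 in a cluster $C$ of $\Pi$, other than the bottom one, with $(M_k)_C\ne0$.

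Suppose that $x_h$ has pattern $\Pi$. By (7), $x_{h+1}(k)$ is a fixed function of the values $x_h(l)$ at the ends of these arcs. It also exceeds each of them, because $x_h(l)\ge3$ and (8) gives $x_{h+1}(k)\ge2^{x_h(l)-1}$.

Now consider the residue class of $\Pi$. If $(k,\Pi)$ can reach a directed cycle of the graph, following $h-h_0$ arcs shows that $x_h(k)\ge h-h_0$. If it cannot, $x_h(k)$ is eventually constant, by induction on the length of the longest path from $(k,\Pi)$. So on each class every coordinate is eventually constant or tends to infinity.

Finally, take $f=M_k-M_l$ on one class. If it has no leading cluster, $f\cdot2^{x_h}$ is eventually zero. If the minimum of its leading cluster is eventually constant, then so are all lower minima, and so is $f\cdot2^{x_h}$. Otherwise $f\cdot2^{x_h}$ has a fixed sign and diverges by (8). Thus $x_{h+1}(k)-x_{h+1}(l)$ is settled. $\square$

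PROOF OF THEOREM 1. For $d\ge m$, let $Y^d_h$ be the vector of all $y_h(\tau,i)$ with $\tau\in\Sigma_d$. An *exponential form* in a sequence $Y_h$ is a fixed integer combination of powers $2^{e(Y_h)}$, where each $e$ is an affine form with integer coefficients that is non-negative on the sequence. Sums and products of exponential forms are exponential forms. Expanding $\mathrm{cov}$, we get from (2) and Lemma 2:

- The coordinates of $Y^m_{h+1}$ are exponential forms in $Y^m_h$.
- The coordinates of $Y^{d+1}_h$, and the numbers $N_{d+1+h}(\tau)$ for $\tau\in\Sigma_{d+1}$, are exponential forms in $Y^d_h$.

List the affine forms used in the first statement, starting with the zero form, and let $x_h$ be the vector of their values at $Y_h^m$. Then $Y^m_{h+1}$ is an integer linear function of $2^{x_h}$. So is $x_{h+1}$, because constants are multiples of $2^{x_h(1)}=1$. Thus (6) holds. By Lemmas 3 and 4, there is a $q$ such that $Y^m_h$ is tame on each residue class modulo $q$.

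If $\Gamma$ is propositional, we can take $q=1$ here. Let $A$ be its set of satisfying assignments. Then $\Sigma_1$ consists of all $(a,S_1,\ldots,S_n)$ with $a\in A$ and $S_i\subseteq A$, subject to $S_i\neq\emptyset$ in *KD45* and $a\in S_i$ in *S5*. By (3), $W_h(\tau,i)=\mathrm{cov}(S_i,a;u_h)$ for a constant function $u_h$. We have $u_0=1$, and $u_{h+1}$ is the $(n-1)$-th power of $2^{|A|u_h}$, $2^{|A|u_h}-1$, or $2^{|A|u_h-1}$, respectively. This integer sequence is non-decreasing, hence settled. So $Y_h^1$ is tame by Lemma 3.

From now on we work within one residue class. By the second statement and Lemma 3, $Y^d_h$ is tame for every $d\ge m$, by induction on $d$. For $\tau\in\Sigma_{d+1}$, Lemma 3 also gives

$$\ln N_{d+1+h}(\tau)=e_\tau(Y^d_h)\ln2+\gamma_\tau+o(1)$$

with an affine form $e_\tau$ and a constant $\gamma_\tau$. Fix $k>m$ that exceeds the depths of $F$ and of the knowledge base, and put $L_d=(\ln N_d(\tau))_{\tau\in\Sigma_k}$. We have shown:

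$$\text{for every real vector } f,\ \ f\cdot L_d\ \text{ has a limit in }[-\infty,\infty]. \tag{9}$$

It remains to prove that the marginal $\mu_d$ of $\Pr_d$ on $\Sigma_k$ converges. For a weighted knowledge base, $\mu_d(\tau)$ is identically zero, or its reciprocal is a fixed non-negative combination of the ratios $N_d(\sigma)/N_d(\tau)$. These ratios converge in $[0,\infty]$ by (9), so $\mu_d(\tau)$ converges.

For constraints, let $\mathcal P$ be the polytope of distributions on $\Sigma_k$ that satisfy them. The maximum entropy distribution is uniform on the extensions of each $\tau\in\Sigma_k$. So $\mu_d$ maximizes $H(\mu)+\mu\cdot L_d$ over $\mathcal P$, where $H$ is entropy.

Choose a vertex $v_0$ that maximizes $v\cdot L_d$ for infinitely many $d$ in the class. By (9), $(v-v_0)\cdot L_d$ has a limit in $[-\infty,0]$ for each vertex $v$. Let $\mathcal P^*$ be the convex hull of the vertices with a finite limit. On $\mathcal P^*$, the function $(\mu-v_0)\cdot L_d$ converges to an affine function $G(\mu)$. Write $\mu_d=\sum_v\theta_{v,d}\,v$ as a convex combination of vertices. For every $\mu\in\mathcal P^*$,

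$$H(\mu_d)+\sum_v\theta_{v,d}\,(v-v_0)\cdot L_d\ \ge\ H(\mu)+G(\mu)+o(1).$$

This forces $\theta_{v,d}\to0$ for the vertices with limit $-\infty$. Their terms are eventually non-positive, so they can be dropped from the left side. Hence every accumulation point of $\mu_d$ lies in $\mathcal P^*$ and maximizes $H+G$ there. This function is strictly concave, so there is only one such point. $\square$

COROLLARY 2. *For every consistent knowledge base and every formula $F$, the Cesàro limit of $\Pr_d(F)$ exists. These limits form a finitely additive probability assignment to the formulas of all depths.*

## 6. INFERENCE

We turn to the complexity of inference in the limit. An input consists of $n$ in unary, $\Omega$, $\Gamma$, a weighted knowledge base, and a query $F$. All formulas have depth at most one, and each finite weight $w$ is specified by the rational number $\exp(w)$.

THEOREM 2. *For such inputs, in each of K45, KD45, and S5, the following problems are EXPSPACE-complete:*

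*(i) deciding whether $\Pr_d(F)$ converges;*

*(ii) deciding whether it converges to a given rational number.*

*Both are hard for two agents and probabilities $\Pr_d(F\mid E)$ with $F$ and $E$ propositional. Problem (ii) remains hard under the promise that the limit exists and is 0 or 1.*

### 6.1 The Lower Bound

A *cellular automaton* is a finite alphabet $\Lambda$ with a blank symbol, together with a map $\mathrm{rule}:\Lambda^3\to\Lambda$. On the ring $\mathbb Z/2^\ell$, the configuration $\omega_0$ is an input word followed by blanks, and

$$\omega_{d+1}(p)=\mathrm{rule}(\omega_d(p-1),\omega_d(p),\omega_d(p+1)).$$

We write $[\,\cdot\,]$ for the indicator of a statement. The next result says that raising the horizon by one can perform one step of the automaton.

THEOREM 3. *Fix a cellular automaton and a non-empty proper subset $\Lambda_1\subset\Lambda$. From $\ell\ge2$ in unary and a word of length at most $2^\ell$, one can compute in polynomial time a set $\Omega$, a two-agent formula $\Gamma$ of depth one, and propositional formulas $F$ and $E$ such that, in all three logics,*

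$$\Pr\nolimits_{d+1}(F\mid E)-[\omega_d(0)\in\Lambda_1]\ \longrightarrow\ 0 .$$

Each pair of a position and a symbol will have a count, and the symbol that is present will have a larger count than the absent ones. The difficulty is that in *S5* accessibility is symmetric, so every count feeds back into the counts from which it is computed. We make this feedback exactly uniform.

PROOF. *Polynomials.* Let $\Lambda^+=\Lambda\cup\{\bot,\sharp\}$ and $I=\{-1,0,1\}\times\Lambda^+$, and take a variable $T_{\delta,\alpha}$ for each $(\delta,\alpha)\in I$. For $\xi\in\Lambda$, define

$$P_\xi=\sum_{\mathrm{rule}(\alpha_{-1},\alpha_0,\alpha_1)=\xi}\ \prod_{\delta=-1}^{1}(T_{\delta,\alpha_\delta}-T_{\delta,\bot}).$$

Let $P_\bot=0$ and $P_\sharp=-\sum_{\xi\in\Lambda}P_\xi$. These polynomials are multilinear, their monomials are cubic, and their coefficients have absolute value at most $\lambda=|\Lambda|^3$. For non-empty $R\subseteq I$, let $\mu_\xi(R)$ be $\lambda$ plus the coefficient of $T_R=\prod_{\iota\in R}T_\iota$ in $P_\xi$. Then $0\le\mu_\xi(R)\le2\lambda$, with $\mu_\xi(R)=\lambda$ unless $|R|=3$. Also,

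$$\sum_{\xi\in\Lambda^+}\mu_\xi(R)=\lambda|\Lambda^+|. \tag{10}$$

For each $\xi\in\Lambda^+$ and each $k^*\in\{3\lambda,3\lambda+1\}$, fix non-empty families $\mathcal R_1,\ldots,\mathcal R_{k^*}$ of non-empty subsets of $I$, such that each $R$ lies in exactly $\mu_\xi(R)$ of them, and

$$\mathcal R_1=\{\{(0,\alpha)\}:\alpha\in\Lambda_1\},\qquad\mathcal R_2=\{\{(0,\alpha)\}:\alpha\in\Lambda\setminus\Lambda_1\}.$$

To obtain them, deal the remaining occurrences of the sets, one set after another, cyclically to $\mathcal R_3,\ldots,\mathcal R_{k^*}$. No family receives a set twice, because $k^*-2\ge2\lambda$. No family stays empty, because the two-element sets alone have more than $k^*$ occurrences.

*The formula $\Gamma$.* A *token* is a tuple $o=(i,p,\xi,k)$ with *owner* $i\in\{1,2\}$, position $p\in\mathbb Z/2^\ell$, symbol $\xi\in\Lambda^+$, and

$$1\le k\le k^*=3\lambda+[\xi=\omega_0(p)].$$

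Let $\mathcal R(o)$ be the family $\mathcal R_k$ chosen for $\xi$ and $k^*$. We encode each token in binary as one truth assignment to $\ell+O(1)$ propositions.

A *gate with head $o$* is a set consisting of $o$ and of tokens with owner $3-i$ and positions among $p-1,p,p+1$, whose *support* belongs to $\mathcal R(o)$. The support is the set of $(\delta,\alpha)\in I$ for which the gate contains a token $(3-i,p+\delta,\alpha,k')$. An *$i$-gate* is a gate whose head has owner $i$.

Let $\mathit{own}_i$ say that the owner is $i$. The formula $\Gamma$ says that the actual assignment is a token, and that for each $i$:

- $\neg B_i\neg\mathit{own}_i$ holds;
- if $\mathit{own}_i$ holds, the assignments that $i$ considers possible form a gate whose head is the actual token.

We check that depth one and polynomial size suffice. The condition $\xi=\omega_0(p)$, and hence being a token, has a short propositional description. For $\gamma\in\mathbb Z/4$, let $\mathit{res}_\gamma$ say that the position is $\gamma$ modulo 4. Under the hypothesis $\mathit{own}_i\wedge\mathit{res}_\gamma$ we require the following.

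1. For every literal $\psi$: $\ \psi\supset B_i(\mathit{own}_i\supset\psi)$.
2. $B_i\neg(\mathit{own}_{3-i}\wedge\mathit{res}_{\gamma+2})$.
3. For $\delta\in\{-1,0,1\}$ and every literal $\psi$ on a position bit: $\ \psi^{\delta}\supset B_i((\mathit{own}_{3-i}\wedge\mathit{res}_{\gamma+\delta})\supset\psi)$. Here $\psi^\delta$ is a short propositional formula saying that $p+\delta$ satisfies $\psi$.
4. The support belongs to $\mathcal R(o)$.

Given 1–3, the pair $(\delta,\alpha)$ is in the support exactly when $i$ considers possible a token with owner $3-i$, residue $\gamma+\delta$, and symbol $\alpha$. There are only constantly many families. So 4 is a Boolean combination of constantly many short formulas of depth at most one.

Let $\mathcal S_i(a)$ be the set of gates with head $a$ if $i$ owns the token $a$. Otherwise let it be the set of all $i$-gates in *K45* and *KD45*, and the set of $i$-gates containing $a$ in *S5*. These sets are non-empty, since the families are non-empty and every singleton support has $\mu_\xi=\lambda>0$.

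We claim that $\Sigma_1$ consists of the triples $(a,S_1,S_2)$ with $a$ a token and $S_i\in\mathcal S_i(a)$. In a $\Gamma$-structure, agent $i$ always considers possible a state whose token it owns. By (1) that state has the same $S_i$, so $S_i$ is an $i$-gate, and the condition is necessary. Conversely, the triples themselves form a $\Gamma$-structure if, at $(a,S_1,S_2)$, agent $i$ considers possible the triples $(b,S_1',S_2')$ with $S_i'=S_i$ and $b\in S_i$. In this structure each triple is its own type. Hence Corollary 1 applies.

*The counts.* Put $X_d(p,\xi)=\sum_kz_d((i,p,\xi,k),i)$. By symmetry it does not depend on $i$. We prove by induction that there are positive integers $\eta_d$, $V_d$, $V'_d$, and $\Delta_d$ with

$$\begin{aligned}z_d(a,3-i)&=\eta_d&&\text{for each } i\text{ and each token } a\text{ with owner } i,\\ X_d(p,\xi)&=V_d+\Delta_d\,[\xi=\omega_d(p)]&&\text{for }\xi\ne\sharp,\\ X_d(p,\sharp)&=V_d'.\end{aligned} \tag{11}$$

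For $d=0$, take $\eta_0=\Delta_0=1$ and $V_0=V_0'=3\lambda$.

Assume (11) for $d$. Fix $p$ and substitute $T_{\delta,\alpha}=2^{X_d(p+\delta,\alpha)}-1$. The number $Q=\prod_{\iota\in I}(1+T_\iota)$ does not depend on $p$. Let $\theta=2^{\eta_d}-1$ in *K45* and *KD45*, and $\theta=2^{\eta_d-1}$ in *S5*. Apply (5) to a head $o=(i,p,\xi,k)$, merging the boxes of the other tokens that share a position and a symbol. This gives

$$z_{d+1}(o,i)=\theta\sum_{R\in\mathcal R(o)}T_R. \tag{12}$$

Summing over $k$, we get

$$X_{d+1}(p,\xi)=\theta\sum_{R\neq\emptyset}\mu_\xi(R)\,T_R=\theta\big(\lambda(Q-1)+P_\xi\big).$$

Let $J=2^{V_d}(2^{\Delta_d}-1)$. For $\alpha\in\Lambda$ we have $T_{\delta,\alpha}-T_{\delta,\bot}=J\,[\alpha=\omega_d(p+\delta)]$. Hence $P_\xi=J^3[\xi=\omega_{d+1}(p)]$ for $\xi\ne\sharp$, and $P_\sharp=-J^3$. This proves the last two lines of (11) for $d+1$, with $\Delta_{d+1}=\theta J^3>\Delta_d$.

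For the first line, let $a$ have owner $i$ and position $p$. In *K45* and *KD45*, neither the range of the sum (5) for $z_{d+1}(a,3-i)$ nor its terms depend on $a$, and by symmetry its value does not depend on $i$.

In *S5*, the sum ranges over the $(3-i)$-gates that contain $a$. The head has one of three positions and contributes the factor $2^{\eta_d}-1$. Fix the position of the head. By (10), every non-empty set of tokens with owner $i$ in the three surrounding positions is completed to a gate by exactly $\lambda|\Lambda^+|$ heads at that position. The sum of $\mathrm{cov}$ over those sets that contain $a$ counts all subsets of $\log_2Q$ objects that contain a prescribed one. It therefore equals $Q/2$. Thus

$$z_{d+1}(a,3-i)=3\lambda|\Lambda^+|\,(2^{\eta_d}-1)\,Q/2,$$

which does not depend on $a$. This completes the induction.

*The query.* Let $F$ describe the token $(1,0,\bot,1)$. Let $E$ say that the token is $(1,0,\bot,1)$ or $(1,0,\bot,2)$. By Corollary 1, (11), and (12) with $p=0$,

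$$\Pr\nolimits_{d+1}(F\mid E)=\frac{\sum_{\alpha\in\Lambda_1}T_{0,\alpha}}{\sum_{\alpha\in\Lambda}T_{0,\alpha}}.$$

The term with $\alpha=\omega_d(0)$ is at least $2^{\Delta_d}$ times each of the others. So the ratio is within $|\Lambda|2^{-\Delta_d}$ of $[\omega_d(0)\in\Lambda_1]$, and $\Delta_d\to\infty$. $\square$

### 6.2 The Upper Bound

The recurrence in Section 5 has a coordinate for each member of $\Sigma_1$, and there can be doubly exponentially many. We first reduce it to exponential size.

LEMMA 5. *From an input of size $s$ one can compute, in time $2^{O(s)}$, a system (6) with its initial vector $x_0$, and integer vectors $f$ and $g$, such that $g\cdot2^{x_h}>0$ and*

$$\Pr\nolimits_{h+1}(F)=\frac{f\cdot2^{x_h}}{g\cdot2^{x_h}}\qquad(h\geq0).$$

*The dimension, and the absolute values of the entries of $M$ and $x_0$, are at most $2^{O(s)}$.*

PROOF. Let $\Phi_i$ consist of *false* and the formulas $\phi$ such that $B_i\phi$ occurs in the input. The *$i$-label* of $S\subseteq\mathcal X$ is the set of members of $\Phi_i$ that hold throughout $S$. The *label* of $(a,S_1,\ldots,S_n)$ is $(a,u_1,\ldots,u_n)$, where $u_i$ is the $i$-label of $S_i$. It determines the truth of every input formula. Let $\mathcal L$ be the set of labels of members of $\Sigma_1$. Let $A_i(u)$ be the set of assignments that occur in members of $\mathcal L$ with $u_i=u$.

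We compute $\mathcal L$ by the usual elimination procedure (see [9]). Start with the tuples $(a,u_1,\ldots,u_n)$ that satisfy $\Gamma$. In *KD45* require $\mathit{false}\notin u_i$, and in *S5* require $a\models u_i$. Repeatedly delete a tuple if, for some $i$, the set $\{b\in A_i(u_i):b\models u_i\}$, computed from the remaining tuples, does not have $i$-label $u_i$. No member of $\mathcal L$ is ever deleted. The survivors form a $\Gamma$-structure in which each has itself as its label: agent $i$ considers possible the survivors that have the same $u_i$ and an assignment satisfying $u_i$.

Next, a tuple $(a,S_1,\ldots,S_n)$ is in $\Sigma_1$ if and only if its label is in $\mathcal L$, each $S_i\subseteq A_i(u_i)$, and, in *S5*, each $S_i$ contains $a$. Necessity follows from (1) and, in *S5*, reflexivity. For sufficiency, repeat the construction of Lemma 1, taking as $s_{i,b}$, for $b\in S_i$, any state with assignment $b$ and $i$-label $u_i$. The old states keep their labels, each copy has the label of its original, and the new distinguished state has the required type. In *KD45*, $S_i$ is non-empty because $\mathit{false}\notin u_i$.

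For $a,b\in A_i(u)$, define $\hat y^i_0(b,u)=1$ and

$$\hat z^i_{h+1}(a,u)=\sum_S\mathrm{cov}\big(S,a;\hat y^i_h(\cdot,u)\big),\qquad \hat y^i_{h+1}(b,u)=\sum_{\substack{(b,u_1,\ldots,u_n)\in\mathcal L\\u_i=u}}\ \prod_{j\ne i}\hat z^j_{h+1}(b,u_j).$$

Here $S$ ranges over the subsets of $A_i(u)$ with $i$-label $u$, which must contain $a$ in *S5*. By our description of $\Sigma_1$, the sum in (3) factors over the agents once the label is fixed. Induction on $h$ therefore gives

$$W_h((a,S_1,\ldots,S_n),i)=\mathrm{cov}\big(S_i,a;\hat y^i_h(\cdot,u_i)\big). \tag{13}$$

By Lemma 2(b), exactly $\prod_i\hat z^i_{h+1}(a,u_i)$ members of $\Sigma_{h+1}$ have the label $(a,u_1,\ldots,u_n)\in\mathcal L$.

Inclusion-exclusion, as in [15], gives

$$\hat z^i_{h+1}(a,u)=\sum_{u\subseteq u'\subseteq\Phi_i}(-1)^{|u'\setminus u|}\,2^{e_{u'}},\qquad e_{u'}=\sum_{b\in A_i(u),\ b\models u'}\hat y^i_h(b,u).$$

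In *S5* we keep only the terms with $a\models u'$ and replace $e_{u'}$ by $e_{u'}-1$.

Multiply out the products. The coordinates of $\hat y_{h+1}$ and the counts of all labels become exponential forms in $\hat y_h$, with $2^{O(s)}$ terms in total. Let $x_h$ list 0 and the values of their exponents. As in the proof of Theorem 1, it satisfies (6). The entries of $M$ are bounded by $2^{O(s)}$, and those of $x_0$ by $n2^{|\Omega|}$. Weighting the labels and clearing denominators gives $f$ and $g$. $\square$

LEMMA 6. *Suppose we are given a system (6), with $M$ in binary and $x_0$ in unary, and integer vectors $f$ and $g$ in binary. Suppose that $g\cdot2^{x_h}>0$ and that $R_h=f\cdot2^{x_h}/g\cdot2^{x_h}$ is bounded. Then one can decide in polynomial space whether $R_h\to0$, and whether $R_h$ converges.*

PROOF. Use the proof of Lemma 4, with the least $K\ge2$ for which $2^K$ also bounds $\|f\|_1$ and $\|g\|_1$. A pattern takes polynomial space, and its successor is computable in polynomial time. With a counter of polynomial length we can reach the cycle of patterns, enumerate it, and test the arcs of the graph. By Savitch's theorem, we can then decide in polynomial space whether a given coordinate tends to infinity on a given residue class.

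Consider one class. If $f$ has no leading cluster, $R_h$ is eventually zero. Otherwise, by (8), $|R_h|$ is within constant factors of $2^{x_h(k)-x_h(l)}$, where $k$ and $l$ attain the minima of the leading clusters of $f$ and $g$. This exponent is $(M_k-M_l)\cdot2^{x_{h-1}}$. It tends to $-\infty$ exactly when, in the preceding pattern, $M_k-M_l$ has a leading cluster whose coefficient is negative and whose minimum tends to infinity. We can test this for every class, so we can decide whether $R_h\to0$.

By Lemmas 3 and 4, the bounded sequence $R_h$ converges on each class. Hence it converges if and only if $R_{h+1}-R_h\to0$. Put

$$\tilde x_h(k,l)=x_h(k)+x_{h+1}(l).$$

This vector contains both $x_h$ and $x_{h+1}$ among its coordinates, so it satisfies a system of the form (6) of polynomial size. The difference $R_{h+1}-R_h$ is a ratio of integer linear forms in $2^{\tilde x_h}$. Since $x_0$ is in unary, we can compute $\tilde x_0$ in binary, and hence its pattern. The test above uses the initial vector only through its pattern, so it applies. $\square$

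PROOF OF THEOREM 2. Lemmas 5 and 6 place both problems in EXPSPACE. For (ii) with the value $r_1/r_2$, replace $f$ by $r_2f-r_1g$.

For hardness, take a language in EXPSPACE. It is decided by a deterministic one-tape machine that stays within cells $0,\ldots,2^\ell-1$, with $\ell$ polynomial in the length of the input, and halts in cell 0. Simulate the machine by a cellular automaton in the standard way, and let $\Lambda_1$ consist of one new symbol. After rejection, this symbol never appears.

For (ii), let cell 0 show the new symbol forever after acceptance. By Theorem 3, the limit of $\Pr_d(F\mid E)$ is 1 on accepted inputs and 0 on rejected ones. For (i), let cell 0 show it at every second step after acceptance. Then the limit exists exactly on rejected inputs, and EXPSPACE is closed under complement. $\square$

COROLLARY 3. *If $\Gamma$ has depth at most one, Theorem 1 holds with $q\le2^{2^{O(|\Gamma|+|\Omega|+n)}}$. For every $\ell\ge2$ there is a two-agent $\Gamma$ of depth one, with $|\Gamma|+|\Omega|$ polynomial in $\ell$, for which every valid $q$ is at least $2^{2^\ell-1}$ in all three logics.*

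PROOF. Apply Lemma 5 to $\Gamma$ with the empty knowledge base and the query *true*. The number of patterns is doubly exponential, so $\hat y_h$ is tame on the classes modulo some $q$ of the stated size. By (13) and Lemma 3, so is $Y^1_h$. This is the only property of $q$ used in the proof of Theorem 1.

For the lower bound, apply Theorem 3 to an automaton that marks cell 0 and repeatedly increments a binary counter held in the other $2^\ell-1$ cells. At each overflow, let it show a symbol of $\Lambda_1$ in cell 0 for one step. For a valid $q$, the sequence $[\omega_d(0)\in\Lambda_1]$ is eventually $q$-periodic. It has infinitely many ones, and they are at least $2^{2^\ell-1}$ apart. $\square$

## 7. RELATED WORK

The framework and the use of inclusion-exclusion come from [15], which treats one agent and discusses limits as the number of propositions grows. The multi-agent version in [14] changes the state space. Types of finite depth go back to the knowledge structures of Fagin, Halpern and Vardi [4] and to Aumann's hierarchies [1]. Lemma 1 adapts their description of extensions to $\Gamma$-structures. Simon [17] uses the same finite models to study formulas held in common knowledge.

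Asymptotic probabilities in modal logic have been studied for random structures with a growing number of states, by Halpern and Kapron [8] and, for conditional probabilities, by Rosati and Gottlob [16]. Ghosh and Schwarzentruber [5] count trees and graphs for a modal logic with counting, and find non-convergence as the branching grows. Kontchakov, Kuijer and Wolter [10] count formulas up to equivalence at a fixed depth as the signature grows. We know of no earlier limit law in which the depth grows under a common knowledge assumption. In first-order logic, convergence along residue classes appears in the work of Lynch [11], and the existence of limiting conditional probabilities is undecidable in general [7].

Comparing sums of huge powers of two through the gaps between their exponents is the idea behind power circuits [13]. Mattes and Weiß [12] show that this comparison is P-complete. Lemma 4 applies the gap idea to an unbounded iteration. The aim of making information move in one direction through a symmetric structure is shared with Grohe's one-way switches [6], although our mechanism, the identity (10), is algebraic. The last step in the proof of Theorem 1 is a variant of the usual argument for entropy-penalized linear programs [2].

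## 8. CONCLUSIONS AND FUTURE WORK

We showed that under a common knowledge assumption, maximum entropy probabilities in *K45*, *KD45*, and *S5* can depend on the horizon however large it is, but that they are always asymptotically periodic. Averaging over horizons therefore gives a well-defined probability to every formula. Propositional assumptions give true convergence. Assumptions of depth one already give doubly exponential periods, and they make inference in the limit EXPSPACE-complete for the inputs of Section 6.

Two questions remain open. Theorem 1 covers formulas of any depth, but our space bound covers only depth one with fixed weights, and we do not know the exact complexity beyond that case. Our lower bounds also use evidence. It would be interesting to know which periods can occur in *S5* when the knowledge base is empty.
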